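# Query-Limited Verification and Repair of Communities in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact recovery of the two communities of a logarithmic-degree stochastic block model takes $\Theta(n)$ queries to a noisy neighborhood oracle. We ask how many queries it takes to *check* a proposed answer. Deciding whether a given partition is exactly correct takes $\Theta(n\log\log n/\log n)$ adaptive queries, although a single misplaced pair must be noticed. Non-adaptive verification still takes $\Theta(n)$. Repairing a partition with at most $m$ misplaced pairs takes $\Theta(n\log(m\log n)/\log n)$ queries, which is sublinear exactly when $m=n^{o(1)}$. We determine the sharp constants in these sublinear regimes, both for partitions chosen without seeing the graph and for partitions chosen by an adversary who knows it. Finally, an untrusted prover can remove the factor $\log\log n$ from verification. We find the optimal soundness error over all interactive protocols and show that one message suffices to approach it.

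**Keywords** Stochastic block model, Verification, Adaptive querying, Query complexity, Interactive proofs

## 1 Introduction

In the two-community stochastic block model (SBM), $n$ vertices are split into two hidden halves. Pairs are joined with probability $\alpha\log n/n$ inside a half and $\beta\log n/n$ across. Given the whole graph, the threshold for recovering the split exactly is $(\sqrt\alpha-\sqrt\beta)^2=2$ [1, 15].

Basu, Mukherjee, Oettershagen and Thejaswi [4] studied this problem when the graph is accessible only through a *noisy neighborhood oracle*. A query names a vertex, and each of its neighbors is reported independently with probability $w$. Above the threshold $O(n)$ queries suffice, and they proved that every strategy needs $\Omega(n)$. With the oracle alone, adaptivity therefore saves at most a constant factor.

An analyst often has a candidate partition already. It may come from old records, a classifier, or the owner of the network. We call it a *draft*, and ask: is it cheaper to confirm that a draft is exactly right than to compute the partition afresh?

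A wrong draft may misplace only two vertices, and a sublinear budget leaves almost every vertex unqueried. However, a query has two uses. It gives strong evidence about the queried vertex, and weak evidence about roughly $\log n$ neighbors. After $Tn/\log n$ random queries, only a fraction $e^{-\Theta(T)}$ of the vertices look misplaced, and these can be queried directly. The two costs balance at $T\asymp\log\log n$. We prove that this strategy, suitably tuned, is optimal down to the constant.

**We make three contributions.** Complete proofs are in the appendices.

**(i) Verification: an unbounded adaptivity gap.** Verification has a sharp query threshold of order $n\log\log n/\log n$, attained in two rounds. One round requires $\Omega(n)$ queries.

**(ii) Repair: when a draft makes recovery sublinear.** We find the order of the query complexity for every bound $m$ on the number of misplaced pairs, and the sharp constant for $m=n^{o(1)}$. The optimal allocation depends on $m$. For drafts chosen without seeing the graph, it treats the two sides equally when $m$ is bounded or superpolylogarithmic. At $m=\log n$ it samples only one side.

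**(iii) An untrusted prover: the exact soundness error.** If the owner of the network argues for the draft, $\Theta(n/\log n)$ queries give constant soundness error. Listing the edges that cross the partition is asymptotically as good as any interactive protocol.

*Table 1. Query complexity above the exact-recovery threshold. The last three rows are sharp up to a factor $1+o(1)$. The constants $\kappa$, $c^*_\mu$ and $y_*$ are defined in the cited theorems.*

| Task | Acquisition | #Queries | Ref./Result |
|---|---|---|---|
| Recovery without a draft | Any | $\Theta(n)$ | [4] |
| Verification | Non-adaptive | $\Theta(n)$ | Prop. 1 |
| Verification | Adaptive | $\dfrac{n\log\log n}{w\kappa\log n}$ | Thm. 2 |
| Repair, $m=n^{o(1)}$ | Adaptive | $\dfrac{c^*_\mu\, n\log(m\log n)}{w\log n}$ | Thm. 3 |
| Verification with a prover, fixed soundness error $\delta$, $w<1$ | Any | $\dfrac{n\log(1/\delta)}{w(y_*-\beta)\log n}$ | Thm. 6 |

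**Technical challenges.** A learner may query a vertex as soon as it looks suspicious, repeat queries, and move its effort between the sides in response to what it sees. The observations about unqueried vertices are therefore biased. We continue the record of each queried vertex with artificial observations. A martingale argument then shows that the histogram of all records is nearly Poisson, whatever the strategy.

A draft that depends on the graph raises two further issues. The adversary can misplace the vertices whose degrees are most misleading, which changes the constants. It can also hide a misplaced vertex by misplacing its neighbors, so repair needs an additional decoding step.

**Related Work.** The oracle and the pattern of screening followed by targeted queries come from [4]. The sublinear result there assumes free access to a constant fraction of the edges, whereas our learner starts with no trusted edge.

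The closest testing result is by Gangrade, Venkatesh, Nazer and Saligrama [7], who test a proposed partition against a passively observed graph. They show that detecting few changes needs as much signal as recovery, up to constants. Proposition 1 is a query analogue, and Theorem 2 shows that adaptivity breaks this equivalence. Other work treats adaptive sampling of pairs [18], label queries [6], noisy labels alongside the full graph [17], and neighborhood probes of evolving graphs [3]. To our knowledge, no sublinear bound was known for any of our three tasks.

Several ingredients are classical. Sampling and then handling the leftover vertices is the standard construction of small dominating sets [2]. The term $\log m$ parallels adaptive sparse recovery [10, 14]. Our screen is a Hoeffding test [11], its allocation is a design problem in the sense of Chernoff [5], and our last repair step is erasure peeling [13]. Lemma 10 uses the usual truncated-moment method for sparse mixtures [12]. The prover model follows proofs of proximity [9, 16] and interactive verification of learning [8], except that we demand exact correctness.

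## 2 Preliminaries

Fix known constants $w\in(0,1]$ and $\alpha>\beta>0$ with $\Delta^2:=(\sqrt\alpha-\sqrt\beta)^2>2$. Let $n$ be even, and write $\ell=\log n$ and $\lambda=\log\log n$. The labeling $\sigma\in\{\pm1\}^n$ is uniform among balanced labelings. Given $\sigma$, the graph $G$ has independent edges, with probability $p=\alpha\ell/n$ for equal labels and $q=\beta\ell/n$ otherwise. We write $\Gamma(v)$ for the neighborhood of $v$. The oracle uses fresh coins for every query.

A *draft* is a balanced labeling $\tau$, with *sides* $V_\pm=\{v:\tau_v=\pm1\}$. We choose the sign of $\sigma$ so that $\langle\sigma,\tau\rangle\ge0$. The vertices of $\mathcal I=\{v:\tau_v\ne\sigma_v\}$ are *impostors*. Each side contains $|\mathcal I|/2$ of them, and we call this the number of *swaps*.

**Model 1 (Oblivious draft).** Given $\sigma$, the draft is independent of $G$.

**Model 2 (Adversarial draft).** The draft is any randomized function of $(\sigma,G)$.

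In both models the learner receives $\tau$ and then queries the oracle. It *verifies* if it accepts exactly when $\mathcal I=\emptyset$. It *repairs $m$ swaps* if it outputs $\pm\sigma$ whenever there are at most $m$ swaps. We require success with high probability (w.h.p.), uniformly over the ways of choosing the draft. A task has *threshold* $k^*$ if, for each fixed $\varepsilon>0$, a budget of $(1+\varepsilon)k^*$ queries suffices and $(1-\varepsilon)k^*$ does not. All our arguments also apply along subsequences of $n$.

**Profiles.** The *profile* of $v$ is

$$\frac2\ell\bigl(\#\text{neighbors on the side of }v,\ \#\text{neighbors on the other side}\bigr).$$

Distances between profiles are in the maximum norm. When impostors are few, a typical correct vertex has profile near $g=(\alpha,\beta)$ and a typical impostor has profile near $(\beta,\alpha)$.

Let $h(x,y)=x\log(x/y)-x+y$, with $h(0,y)=y$ and $h(x,0)=\infty$ for $x>0$. The profiles available to an impostor are described by

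$$S=\{(\beta,\alpha)\}\ \text{ in Model 1},\qquad S=\{s\in[0,\infty)^2:h(s_1,\beta)+h(s_2,\alpha)\le2\}\ \text{ in Model 2}.$$

Both sets are convex and compact. Since $h(x,y)\ge(\sqrt x-\sqrt y)^2$ and $\Delta^2>2$, every $s\in S$ has $s_1<\alpha$ and $s_2>\beta$.

For $t,\mu\in[0,1]$, put $D_t(z\|s)=t\,h(z_1,s_1)+(1-t)h(z_2,s_2)$, with $0\cdot\infty=0$, and

$$c_\mu(t)=\sup\bigl\{c>0:\ cD_t(z\|s)\le\mu\text{ and }cD_t(z\|g)\le1-\mu\text{ for some }s\in S,\ z\in[0,\infty)^2\bigr\}.\tag{1}$$

This number is positive, as one sees by taking $s=(\beta,\alpha)$ and $z\in\{s,g\}$. It is finite because $h(z_i,s_i)+h(z_i,g_i)\ge\frac12(\sqrt{s_i}-\sqrt{g_i})^2$. Note that $c_0(t)=1/\min_{s\in S}D_t(s\|g)$.

## 3 Community Verification with Oracle Access

### 3.1 Non-Adaptive Oracle Access

A non-adaptive learner may choose its queries using the draft, but not using the answers. For such a learner, checking and recovering cost the same order.

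**Proposition 1 (Non-adaptive benchmark).** *In both models, $O(n)$ non-adaptive queries suffice for verification, and $o(n)$ do not.*

### 3.2 Adaptive Oracle Access

To *audit* $v$, query it $L$ times, for a large constant $L$, and let $\Gamma_L(v)$ be the union of the answers. The audit *fails* if $\tau_v\sum_{u\in\Gamma_L(v)}\tau_u\le0$.

> **Algorithm 1: Sample, flag, audit.** Parameters: $H,c,t,\mu,\varepsilon$.
>
> 1. Independently query each vertex of $V_+$ with probability $2tcH/(w\ell)$, and each vertex of $V_-$ with probability $2(1-t)cH/(w\ell)$.
> 2. For each $v$, let $N_1$ and $N_2$ count the queries on its own side and on the other side that returned $v$. Set $(t_1,t_2)=(t,1-t)$ on $V_+$ and $(1-t,t)$ on $V_-$. Put $\hat z_i=N_i/(cHt_i)$, or $\hat z_i=0$ if $t_i=0$.
> 3. Flag $v$ unless $cD_{t_1}(\hat z\|x)\le1-\mu+\varepsilon$ for some $x$ within $\varepsilon$ of $g$.
> 4. Audit all flagged vertices.

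**Theorem 2 (Verification threshold).** *In both models, verification has threshold*

$$\frac{n\log\log n}{w\,\kappa\,\log n},\qquad \kappa=\min_{s\in S}\max\{h(s_1,\alpha),\,h(s_2,\beta)\}.$$

*In Model 1, $\kappa=\alpha\log(\alpha/\beta)-\alpha+\beta$. Two rounds suffice above the threshold. Below it, a correct draft cannot be distinguished with nonvanishing advantage from a suitable draft with one swap.*

*Proof sketch.* A wrong draft has an impostor on each side, so it suffices to find one in $V_+$. With $H=\lambda$, $c>1/\kappa$ and the best $t$, Algorithm 1 flags such an impostor. On a correct draft it flags only $o(n/\ell)$ vertices. When $c<1/\kappa$, more correct vertices resemble the impostor than the learner can query. ∎

## 4 Community Recovery with a Draft Partition

Repair must find every impostor, so one allocation has to work for both sides.

**Theorem 3 (Repair threshold).** *Let $1\le m=n^{o(1)}$, and suppose that $\log m/\log(m\log n)\to\mu$. In both models, repairing $m$ swaps has threshold*

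$$c^*_\mu\,\frac{n\log(m\log n)}{w\log n},\qquad c^*_\mu=\inf_{t\in[0,1]}\max\{c_\mu(t),\,c_\mu(1-t)\}.\tag{2}$$

*Below the threshold, the success probability tends to zero for a suitable random draft.*

*Proof sketch.* The screen must miss an impostor with probability much less than $1/m$. It can afford to flag a correct vertex with probability about $1/\ell$. These requirements give the two exponents in (1). Impostors hidden among other impostors lie close to one that fails its audit, and $n^{o(1)}$ further queries uncover them. For the converse, the observations remain far more consistent with some impostor being unqueried than with all of them having been found. ∎

**Corollary 4 (All error levels).** *In both models, uniformly over $1\le m\le n/4$, repairing $m$ swaps with probability $0.99$ takes $\Theta(n\log(m\log n)/\log n)$ queries. This is $o(n)$ if and only if $m=n^{o(1)}$.*

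Thus the linear lower bound of [4] survives even when the learner is given all but $n^{0.001}$ labels correctly.

**Corollary 5 (The optimal split).** *In Model 1, let $\psi(\theta)=\theta\alpha+(1-\theta)\beta-\alpha^\theta\beta^{1-\theta}$. Then*

$$c_0^*=c_1^*=\frac{2}{(\alpha-\beta)\log(\alpha/\beta)},\qquad c^*_{1/2}=\frac1{2\max_{\theta\in[0,1]}\psi(\theta)}.$$

*The infimum in (2) is attained only at $t=1/2$ when $\mu\in\{0,1\}$, and only at $t\in\{0,1\}$ when $\mu=1/2$.*

**Example 1.** Take $\alpha=16$ and $\beta=1$, and measure queries in units of $n\log\log n/(w\log n)$. Verification costs about $1/29.4$ for an oblivious draft and $1/11.3$ for an adversarial one. Repairing an oblivious draft costs about $1/20.8$ for one swap and $1/4.72$ for $\log n$ swaps. In the last case, an even split in (2) would give $1/4.5$. ◊

## 5 Community Verification with an Untrusted Prover

**Model 3 (Draft with a prover).** A prover who knows $(\sigma,G)$ announces a draft and may exchange arbitrary messages with the learner between queries. The learner's coins and the oracle's answers are private. A protocol is *complete* if its honest prover, who announces $\sigma$, is accepted w.h.p. Its *soundness error* is the largest probability, over all provers, that a wrong draft is announced and accepted.

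Let $y_*\in(\beta,\alpha)$ solve $h(y_*,\alpha)=2$. It is the smallest second coordinate of a point of $S$ in Model 2.

**Theorem 6 (Optimal soundness).** *Fix $w\in(0,1)$ and $c>0$, and allow $cn/(w\log n)$ queries.*

1. *Every complete protocol has soundness error at least $e^{-c(y_*-\beta)}-o(1)$.*
2. *For each $\delta>0$, a complete protocol with one message and non-adaptive queries has soundness error at most $e^{-c(y_*-\beta)}+\delta$ for large $n$.*

*Proof sketch.* The prover lists the edges between the sides, and the learner audits the few vertices with unusually many listed edges. To spare an impostor this audit, the prover must omit about $(y_*-\beta)\ell/2$ of its edges. The oracle never invents an edge, so seeing one omitted edge justifies rejection. For the converse, a cheating prover imitates the honest one on a forged graph. The forgery also contains fictitious edges, but their absence from the answers is masked by the oracle's noise. ∎

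## 6 Conclusion

Finding the communities, checking them, and checking them with untrusted help take order $n$, $n\log\log n/\log n$ and $n/\log n$ queries, respectively. Repair interpolates between the first two.

**Scope and Limitations.** We assume known parameters, two exactly balanced communities, and $\Delta^2>2$. Balance affects the constants because it forces an impostor on each side. The results are asymptotic, and the estimates at scale $\log\log n$ converge slowly.

**Future Work.** The message in Theorem 6 has $O(n\log^2n)$ bits. We do not know how short it can be while still removing the factor $\log\log n$.

## A Omitted proofs from Section 3

### A.1 Tools for the upper bounds

For a binomial variable $N$, the two Chernoff bounds give $\Pr(h(N,\mathbb EN)>r)\le2e^{-r}$. So $h(N,\mathbb EN)$ is stochastically dominated by $\log2$ plus a unit exponential. For independent binomials $N_1,N_2$ it follows that

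$$\Pr\bigl(h(N_1,\mathbb EN_1)+h(N_2,\mathbb EN_2)>r\bigr)\le4(1+r)e^{-r}.\tag{3}$$

Let $d(v)$ be the profile that $v$ would have under the correct draft, and let $\bar d(v)$ be $d(v)$ with its coordinates exchanged. A correct vertex has profile $d(v)$ and an impostor has profile $\bar d(v)$, each up to an error of $2|\Gamma(v)\cap\mathcal I|/\ell$. We regard the audit coins of every vertex as tossed in advance, independently of everything else.

**Lemma 7 (Typical graphs).** *There are constants $C,\eta,L>0$ such that each fixed $\varepsilon>0$ admits $\gamma>0$ with the following properties. A given vertex has $\|d(v)-g\|>\varepsilon/2$ with probability $O(n^{-2\gamma})$. Moreover, w.h.p.:*

*(a) All degrees are at most $C\ell$, and at most $n^{1-\gamma}$ vertices have $\|d(v)-g\|>\varepsilon/2$.*

*(b) Every $\bar d(v)$ is within $\varepsilon/2$ of the set $S$ of Model 2.*

*(c) Every set $U$ spans at most $3|U|$ edges if $|U|\le\sqrt n$, and at most $\varepsilon\ell|U|/16$ edges if $|U|\le n/\lambda$.*

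*(d) The adjacency matrix $A$ satisfies $|\tau^\top A\tau-\frac{p-q}2\langle\sigma,\tau\rangle^2|\le Cn\sqrt\ell$ for all balanced $\tau$.*

*(e) Every $v$ has $\sigma_v\sum_{u\in\Gamma_L(v)}\sigma_u\ge\eta\ell$, and the same holds for $\Gamma(v)$.*

*Proof.* The first assertion and (a) follow from the Chernoff and Markov inequalities.

For (b), apply (3) with $r=(1+\delta)\ell$ and take a union bound. Since $h$ is homogeneous of degree one, all $v$ satisfy $h(d_1(v),\alpha)+h(d_2(v),\beta)\le2+3\delta$. For small $\delta$, compactness gives (b).

For (c), some set of size $u$ spans at least $ru$ edges with probability at most $[(en/u)(eup/(2r))^r]^u$. The bracket is uniformly $o(1)$ for $r=3$ and $u\le\sqrt n$, and also for $r=\lfloor\varepsilon\ell/16\rfloor$ and $u\le n/\lambda$. Sum over $u$.

For (d), $\tau^\top A\tau$ has mean $\frac{p-q}2\langle\sigma,\tau\rangle^2-pn$ and variance $O(n\ell)$. Apply Bernstein's inequality and a union bound over at most $2^n$ labelings.

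For (e), choose $L$ so that $a=1-(1-w)^L$ satisfies $a\Delta^2>2$. The signed sum $Z$ has $\mathbb E(\beta/\alpha)^{Z/2}=O(n^{-a\Delta^2/2})$. Hence $\Pr(Z<\eta\ell)=o(1/n)$ for small $\eta$. The case of $\Gamma(v)$ is $a=1$. ∎

From now on $\varepsilon<\min(\eta,\beta)$. Call an impostor *exposed* if its profile is within $\varepsilon$ of $S$ and it has at most $\varepsilon\ell/4$ neighbors in $\mathcal I$. By (e), exposed impostors fail their audits, and vertices outside $\mathcal I\cup\Gamma(\mathcal I)$ pass.

**Lemma 8 (Screening).** *Suppose that $\lambda\le H=o(\ell)$ and $\lambda/H\to1-\mu$. Condition on $(G,\tau)$ and run Algorithm 1 with fixed $c,t$ and a sufficiently small fixed $\varepsilon$.*

*(i) Step 1 makes $(c+o(1))nH/(w\ell)$ queries w.h.p.*

*(ii) A vertex with profile within $\varepsilon$ of $g$ is flagged with probability $o(1/\ell)$.*

*(iii) On a side with $c>c_\mu(t_1)$, a vertex with profile within $\varepsilon$ of $S$ is unflagged with probability at most $e^{-(\mu+\varepsilon/2)H}$.*

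*Proof.* Part (i) is a Chernoff bound. For a vertex with profile $x$, the counts $N_i$ are independent binomials with means $cHt_ix_i$. By (3), for fixed $r>0$,

$$\Pr\bigl(cD_{t_1}(\hat z\|x)>r\bigr)\le e^{-rH+o(H)}.$$

Taking $r=1-\mu+\varepsilon$ gives (ii).

For small $\varepsilon$, there are no $z$, $s'$ within $\varepsilon$ of $S$, and $g'$ within $\varepsilon$ of $g$ such that

$$cD_{t_1}(z\|s')\le\mu+\varepsilon\quad\text{and}\quad cD_{t_1}(z\|g')\le1-\mu+\varepsilon.$$

Otherwise let $\varepsilon\to0$. The coordinates of $z$ with positive weight stay bounded and $h$ is lower semicontinuous, so a limit point contradicts $c>c_\mu(t_1)$. An unflagged vertex as in (iii) therefore has $cD_{t_1}(\hat z\|x)>\mu+\varepsilon$, and the tail bound applies. ∎

The *global test* queries $\lceil\sqrt n\rceil$ independent uniform vertices. For each queried $u$ it computes $\tau_u\sum_v\tau_v$, summing over the returned vertices $v$. It rejects if the average is below $w(\alpha-\beta)\ell/2-\ell^{2/3}$.

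**Lemma 9.** *The following hold w.h.p. The global test passes if $\mathcal I=\emptyset$ and rejects if $|\mathcal I|>n/\lambda$. If $0<|\mathcal I|\le n/\lambda$, each side contains an exposed impostor.*

*Proof.* By Lemma 7(a),(d) and Chebyshev's inequality, the average equals

$$w\,\tau^\top A\tau/n+o(1)=\tfrac12w(\alpha-\beta)\ell\,(1-2|\mathcal I|/n)^2+O(\sqrt\ell).$$

This proves the claims about the test.

In Model 2, Lemma 7(c) shows that the impostors on either side have on average at most $\varepsilon\ell/4$ neighbors in $\mathcal I$. One with at most this many is exposed, by Lemma 7(b). In Model 1, condition on $(\sigma,\tau)$ and take the first impostor on each side. Its expected number of neighbors in $\mathcal I$ is $O(\ell/\lambda)$, and $\bar d(v)$ is within $\varepsilon/2$ of $(\beta,\alpha)$ w.h.p. ∎

### A.2 Tools for the lower bounds

Let $S^\circ=S$ in Model 1. In Model 2, let $S^\circ$ consist of the $s\in(0,\infty)^2$ with $h(s_1,\beta)+h(s_2,\alpha)<2$. Moving any point of $S$ slightly toward $(\beta,\alpha)$ puts it in $S^\circ$.

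Given $\tau$, a *configuration* $\omega$ is a set $\mathcal I$ together with a type $s(v)$ for each $v\in\mathcal I$. Types come from a fixed finite subset of $S^\circ$. Under the law $P_\omega$, edges are independent. A pair $uv$ with $v\in\mathcal I$ and $u\notin\mathcal I$ has probability $s_1(v)\ell/n$ if it lies within a side, and $s_2(v)\ell/n$ otherwise. All other pairs follow the SBM with labels $\tau$. Thus $P_\emptyset$ describes a correct draft.

**Lemma 10 (Planting).** *Let $m'\le m=n^{o(1)}$. Choose $\tau$ uniformly, place $m'$ impostors of prescribed types uniformly on each side, and draw $G\sim P_\omega$. Let $\sigma$ be $\tau$ flipped on $\mathcal I$. Then $(\sigma,G)$ is within total variation $o(1)$ of the SBM. Consequently, $(\sigma,G,\tau)$ is within $o(1)$ of an instance of the model with $m'$ swaps. The bounds are uniform in $m'$ and the types.*

*Proof.* In Model 1 the laws agree exactly. In Model 2, $\sigma$ is uniform by symmetry, and we condition on it. Choose $\delta>0$ so that every type has

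$$I_s:=\tfrac12[h(s_1,\beta)+h(s_2,\alpha)]<1-4\delta.$$

Generate the impostors by choosing $m'$ disjoint random blocks of size $b=\lfloor n^{1-\delta}\rfloor$ in each community, and then a uniform vertex from each block. Condition on the blocks, and let $U$ be their union. Resetting all pairs inside $U$ to their SBM probabilities costs $O(m|U|\ell/n)=o(1)$ in total variation.

The likelihood ratio against the SBM is now a product of independent factors, one for each block. A factor has the form $b^{-1}\sum_v\mathcal L_v$, where $\mathcal L_v$ is the likelihood ratio of the edges from $v$ to the complement of $U$. Within a block these variables are i.i.d. with mean one. Multiplying Bernoulli moments gives

$$\mathbb E\mathcal L_v^{1+\theta}=n^{\theta I_s+O(\theta^2)+o(1)}\le n^{\theta(1-3\delta)}$$

for a small fixed $\theta>0$. Truncating at $M=n^{1-2\delta}$ yields

$$\mathbb E\Bigl|b^{-1}\sum_v\mathcal L_v-1\Bigr|\le\sqrt{M/b}+2M^{-\theta}\,\mathbb E\mathcal L_v^{1+\theta}=n^{-\Omega(1)}.$$

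Summing over the $n^{o(1)}$ blocks proves the first claim. For the second, the adversary samples $\tau$ from its planted conditional law given $(\sigma,G)$. ∎

**Likelihood ratios.** Fix $\tau$ and a learner with $k=o(n)$ queries. Our estimates are uniform over learners, so we may condition on its coins. Let $Q$ be the set of queried vertices. If $u$ is queried $r$ times, put $a_u=1-(1-w)^r$, with $a_u=0$ for $r=0$. Define the *exposures*

$$T_\pm=\frac\ell n\sum_{u\in V_\pm}a_u,\qquad\text{so that}\qquad T_++T_-\le\frac{wk\ell}n.$$

When working on $V_+$ we write $(T_1,T_2)=(T_+,T_-)$. On $V_-$ we reverse the order. For $v\notin Q$, let $N(v)\in\mathbb N_0^2$ count its distinct revealed neighbors on its own side and on the other side. For $z,s\in(0,\infty)^2$ put

$$\Pi_z=\mathrm{Poi}(T_1z_1)\otimes\mathrm{Poi}(T_2z_2),\qquad \Lambda_s(r)=\prod_i\Bigl(\frac{s_i}{g_i}\Bigr)^{r_i}e^{-T_i(s_i-g_i)},\qquad J(z\|s)=\sum_iT_i\,h(z_i,s_i).$$

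Then $\Pi_s=\Lambda_s\Pi_g$.

Each query is determined by the earlier answers, so the probability of a transcript is a product of one factor per pair. For $v\notin Q\cup\mathcal I$, let $W_{v,s}$ be the ratio by which this probability changes when $v$ is added to $\omega$ with type $s$. Pairs of unqueried vertices contribute the factor one. Adding several unqueried vertices therefore multiplies their ratios.

In $W_{v,s}$, a vertex $u\in Q\setminus\mathcal I$ contributes $s_i/g_i$ if $uv$ was revealed, and $(1-a_us_i\ell/n)/(1-a_ug_i\ell/n)$ otherwise. Here $i=1$ if $u$ and $v$ share a side, and $i=2$ if not. An unrevealed pair with $u\in\mathcal I$ contributes $1+O(\ell/n)$. So if $|\mathcal I|\le n^{1/10}$, $N(v)\in[0,\ell]^2$, and $v$ has no revealed neighbor in $\mathcal I$, then

$$W_{v,s}=(1+o(1))\,\Lambda_s(N(v)).\tag{4}$$

Suppose that $T_i=O(H)$, where $H\to\infty$ and $H=o(\ell)$. Let $B_z$ be the set of $r\in\mathbb N_0^2$ with $|r_i-T_iz_i|\le H^{2/3}$ for $i=1,2$. It lies in $[0,\ell]^2$. Chebyshev's inequality and direct substitution give

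$$\Pi_z(B_z)=1-o(1),\qquad \log\Lambda_s=J(z\|g)-J(z\|s)+o(H)\ \text{ on }B_z.\tag{5}$$

**Lemma 11 (Histogram under adaptive querying).** *Fix $\omega$ with $|\mathcal I|\le n^{1/10}$, and fix a side. Let $f(r)$ be $2/n$ times the number of its vertices $v\notin Q\cup\mathcal I$ that have $N(v)=r$ and no revealed neighbor in $\mathcal I$. With $P_\omega$-probability $1-O(n^{-1/10})$,*

$$\sum_{r\in[0,\ell]^2}\bigl(\Pi_g(r)-f(r)\bigr)_+\le\frac{2k}n+n^{-1/10}.\tag{6}$$

*Proof.* Suppose that step $j$ queries $u_j$ for the $r_j$-th time. Put $\delta_j=w(1-w)^{r_j-1}\ell/n$. Let $i(j)=1$ if $u_j$ is on the fixed side, and $i(j)=2$ otherwise. Then $T_i=\sum_{j:i(j)=i}\delta_j$, and the steps at any one vertex have total weight at most $\ell/n$.

For each $v\notin\mathcal I$ on the side, define $X_{v,j}$ as follows. If $v\notin\{u_1,\dots,u_j\}$, it indicates that step $j$ reveals $u_jv$ for the first time. Otherwise it is a fresh artificial Bernoulli variable with mean $g_{i(j)}\delta_j$. Because the transcript probability factorizes over pairs, the $X_{v,j}$ are independent over $v$ given the past.

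Let $\pi_{v,j}$ be the conditional mean of $X_{v,j}$. For unqueried $v$, it is zero if the edge has already been revealed. Otherwise it is

$$\frac{p'\,w(1-w)^{r_j-1}}{1-p'\,(1-(1-w)^{r_j-1})},$$

where $p'$ is the probability of the pair under $P_\omega$. Thus $\pi_{v,j}=O(\delta_j)$ always. Moreover, $\pi_{v,j}=g_{i(j)}\delta_j(1+O(\ell/n))$ unless $u_j\in\mathcal I\cup\Gamma(v)$. With probability $1-O(1/n)$ all degrees are $O(\ell)$, and then every $v$ satisfies

$$\sum_{j:i(j)=i}\pi_{v,j}=T_ig_i+O(n^{-4/5}),\qquad \sum_j\pi_{v,j}^2=O(n^{-4/5}).\tag{7}$$

For complex numbers $\xi_1,\xi_2$ of modulus one, set

$$M_v=\prod_j\frac{\xi_{i(j)}^{X_{v,j}}}{1+\pi_{v,j}(\xi_{i(j)}-1)},\qquad \bar M=\frac2n\sum_vM_v.$$

Each factor has conditional mean one. By conditional independence, $\mathbb EM_v=1$ and $\mathbb EM_v\overline{M_{v'}}=1$ for $v\ne v'$. Also $|M_v|\le e^{O(k\ell/n)}=n^{o(1)}$. Hence $\mathbb E|\bar M-1|\le n^{-1/2+o(1)}$, uniformly in $\xi$.

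Let $\hat f$ be the histogram, with weight $2/n$ per vertex, of the counts $(\sum_{j:i(j)=i}X_{v,j})_{i=1,2}$. By (7), its generating function at $\xi$ is

$$\bar M\exp\Bigl(\sum_iT_ig_i(\xi_i-1)\Bigr)+O(n^{-4/5}).$$

The exponential is the generating function of $\Pi_g$ and has modulus at most one. Fourier inversion on the torus gives

$$\sup_r|\hat f(r)-\Pi_g(r)|\le\int|\bar M-1|\,d\xi+O(n^{-4/5}).$$

By Markov's inequality this is at most $n^{-1/4}$, except with probability $O(n^{-1/10})$. To obtain $f$ from $\hat f$, we delete at most $k$ queried vertices and $O(\ell n^{1/10})$ neighbors of $\mathcal I$. Summing over the $O(\ell^2)$ values of $r$ proves (6). ∎

For a type $s$, define

$$F_\pm=\frac2n\sum_{v\in V_\pm\setminus(Q\cup\mathcal I)}W_{v,s}.$$

**Lemma 12 (Hiding one impostor).** *Let $|\mathcal I|\le1$ and $k=O(n\lambda/\ell)$, and fix $\delta>0$. With $P_\omega$-probability $1-o(1)$, each side on which $J(s\|g)\le(1-\delta)\lambda$ has $F_\pm\ge1-o(1)$.*

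*Proof.* Apply (5) with $H=\lambda$ and $z=s$. On $B_s$ we have $\Lambda_s\le\ell^{1-\delta+o(1)}$. By (4) and (6),

$$(1+o(1))F_\pm\ge\sum_{r\in B_s}f(r)\Lambda_s(r)\ge\Pi_s(B_s)-\ell^{1-\delta+o(1)}\,O(\lambda/\ell)=1-o(1).\qquad∎$$

Let $P_1$ be the law of the transcript when each side has one uniform impostor of type $s$. Keeping only the terms in which both impostors are unqueried gives

$$\frac{dP_1}{dP_\emptyset}\ge F_+F_-,\qquad\text{so}\qquad \mathrm{TV}(P_1,P_\emptyset)\le\mathbb E_\emptyset(1-F_+F_-)_+.\tag{8}$$

### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* As in [4], querying every vertex $L$ times reveals an SBM with both parameters multiplied by $1-(1-w)^{2L}$. This SBM is above the exact-recovery threshold of [1], so the learner can recover $\sigma$ and compare it with $\tau$.

For the converse, let $k=o(n)$ and $s=(\beta,\alpha)$. The queries are fixed. Under $P_\emptyset$, the variables $W_{v,s}$ for $v\notin Q$ are therefore independent, with mean one and second moment $e^{O(k\ell/n)}=n^{o(1)}$. So $F_\pm\to1$ in probability, and (8) tends to zero. This hard instance belongs to both models. ∎

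*Proof of Theorem 2.* **Upper bound.** The function $D_t(s\|g)$ is affine in $t$ and convex in $s$. The minimax theorem gives $\max_t\min_{s\in S}D_t(s\|g)=\kappa$, so some $t$ has $c_0(t)=1/\kappa$.

Fix $c>1/\kappa$. Run the global test, and run Algorithm 1 with this $t$, $\mu=0$ and $H=\lambda$. Reject if the global test rejects, if more than $n/\ell$ vertices are flagged, if the budget would be exceeded, or if an audit fails. This takes two rounds and $(c+o(1))n\lambda/(w\ell)$ queries.

If $\mathcal I=\emptyset$, Lemmas 7(a) and 8(ii) show that $o(n/\ell)$ vertices are flagged w.h.p. All audits pass, and so does the global test. If $\mathcal I\ne\emptyset$, Lemma 9 shows that either the global test rejects or $V_+$ contains an exposed impostor. The first such impostor is determined by $(\sigma,G,\tau)$. By Lemma 8(iii) it is flagged w.h.p., and then the learner rejects.

**Lower bound.** Let $k\le cn\lambda/(w\ell)$ with $c\kappa<1$. Choose $s\in S^\circ$ and $\delta>0$ with

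$$c\max\{h(s_1,\alpha),h(s_2,\beta)\}\le1-\delta.$$

Since $T_1+T_2\le c\lambda$, both sides always satisfy $J(s\|g)\le(1-\delta)\lambda$. By Lemma 12, the bound (8) tends to zero. Lemma 10 transfers this to a valid draft with one swap.

In Model 1, $\kappa=h(\alpha,\beta)$ because $h(\alpha,\beta)-h(\beta,\alpha)=(\alpha+\beta)\log(\alpha/\beta)-2(\alpha-\beta)>0$. ∎

## B Omitted proofs from Section 4

Put $H=\log(m\ell)$. Under the assumptions of Theorem 3, we have $H=o(\ell)$, $\log m=(\mu+o(1))H$ and $\lambda=(1-\mu+o(1))H$.

*Proof of Theorem 3, upper bound.* Fix $c>c_\mu^*$ and choose $t$ with $c>\max\{c_\mu(t),c_\mu(1-t)\}$. The learner aborts if it would exceed its budget.

**Step 1: Find the exposed impostors.** Run Algorithm 1. Since $|\mathcal I\cup\Gamma(\mathcal I)|=n^{o(1)}$, Lemmas 7(a) and 8(ii) show that $o(n/\ell)$ vertices are flagged w.h.p. By Lemma 8(iii), some exposed impostor is missed with probability at most $2me^{-(\mu+\varepsilon/2)H}=o(1)$. So the set $Z$ of vertices that fail an audit contains all exposed impostors, and $|Z|=n^{o(1)}$.

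**Step 2: Enclose the others.** W.h.p. every impostor has $\bar d(v)$ within $\varepsilon/2$ of $S$. In Model 2 this is Lemma 7(b). In Model 1 it is a union bound over at most $2m$ given vertices. An impostor that is not exposed therefore has more than $\varepsilon\ell/4$ neighbors in $\mathcal I$.

Let $r=\lceil2\log(2m)/\lambda\rceil+1$. Suppose that an impostor has no exposed impostor within distance $r$, and let $U_i$ be its ball of radius $i$ in $G[\mathcal I]$. For $i<r$, the set $U_{i+1}$ spans at least $\varepsilon\ell|U_i|/8$ edges. Lemma 7(c) gives

$$|U_{i+1}|\ge\varepsilon\ell|U_i|/24\ge\sqrt\ell\,|U_i|.$$

Then $|U_r|>2m$, a contradiction.

Hence the set $U$ of vertices within distance $r$ of $Z$ contains $\mathcal I$. It has size at most $|Z|(2C\ell)^r=n^{o(1)}$. Find $U$ by breadth-first search, querying each of its vertices $\lceil\ell^2\rceil$ times. Except with probability $n^2(1-w)^{\ell^2}=o(1)$, this reveals their entire neighborhoods.

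**Step 3: Decode.** Erase the labels on $U$. All remaining labels are correct. By Lemma 7(c), some erased vertex has at most six erased neighbors. By Lemma 7(e), the majority of its labeled neighbors gives its true label. Restore that label and repeat.

The total cost is $(c+o(1))nH/(w\ell)$. ∎

*Proof of Theorem 3, lower bound.* Align the sign of the learner's output with $\tau$. With at most $2m$ more queries, the learner can query every vertex that it has relabeled, provided there are at most $2m$ of them. This extra cost is negligible. It therefore suffices to fix $c<c^*_\mu$ and $k=\lfloor cnH/(w\ell)\rfloor$, and to find a random draft for which $\Pr(\mathcal I\subseteq Q)=o(1)$.

**Case $\mu=0$.** Since $c<c_0(1/2)$, there are $s\in S^\circ$ and $\delta>0$ with $cD_{1/2}(s\|g)<1-2\delta$. Plant one uniform impostor of type $s$ on each side. The values of $J(s\|g)$ on the two sides sum to $2(T_++T_-)D_{1/2}(s\|g)$. As $H\sim\lambda$, at least one of them is at most $(1-\delta)\lambda$ at the end of the run.

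Stop the learner just before the value on $V_+$ would exceed $(1-\delta)\lambda$. Condition on the impostor in $V_-$, and let $\omega$ consist of that vertex alone. The stopped learner leaves the impostor in $V_+$ unqueried with probability $\mathbb E_\omega F_+$, which is $1-o(1)$ by Lemma 12. The same holds with the sides exchanged.

Exposures only increase, so every run coincides with one of the two stopped runs. Hence both impostors are queried with probability $o(1)$, and Lemma 10 completes this case.

**Case $\mu>0$. Step 1: Choose finitely many types.** We claim that there are $\delta>0$ and finitely many pairs $(s,z)\in S^\circ\times(0,\infty)^2$ with the following property. Whenever $T_++T_-\le cH$, some side and some listed pair satisfy

$$J(z\|s)\le(\mu-\delta)H,\qquad\text{and either}\quad J(z\|g)\le(1-\mu-\delta)H\quad\text{or}\quad z=g.\tag{9}$$

Fix $c'\in(c,c^*_\mu)$ and a value of $(T_+,T_-)/H$. It is coordinatewise at most $c(t,1-t)$ for some $t$, and one of $c_\mu(t)$, $c_\mu(1-t)$ exceeds $c'$. On the corresponding side, (1) supplies $s\in S$ and $z$ with

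$$J(z\|s)\le(c/c')\mu H,\qquad J(z\|g)\le(c/c')(1-\mu)H.$$

Set $z_i=g_i$ in any coordinate of weight zero. If $\mu=1$, the constraint in (1) then forces $z=g$. Move $s$ slightly toward $(\beta,\alpha)$. If $\mu<1$, also perturb $z$ to make it positive. Now (9) holds with some $\delta>0$ on a neighborhood of the chosen value. Compactness of the triangle of possible values proves the claim.

**Step 2: A product prior.** Let $S'$ be the set of listed types. Independently for each vertex, make it an impostor of type $s$ with probability $\varrho=m/(|S'|n)$, for each $s\in S'$. For now we ignore balance.

Call a pair $(\omega,Y)$ of configuration and transcript *good* if $|\mathcal I|\le n^{1/10}$ and (6) holds on both sides. By Markov's inequality and Lemma 11, it is good except with probability $O(mn^{-1/10})$.

For a good pair, take the side and $(s,z)$ from (9). Applying (5) to $\Lambda_z$ gives $\Pi_g(B_z)\ge e^{-J(z\|g)-o(H)}$. The error in (6) is $O(H/\ell)=e^{-(1-\mu)H+o(H)}$, which is negligible in comparison under the first alternative of (9). Under the second alternative, $\Pi_g(B_z)=1-o(1)$ and the error is $o(1)$. In both cases,

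$$f(B_z)\ge e^{-J(z\|g)-o(H)}.$$

Sum over the vertices counted by $f(B_z)$, and use (4) and (5):

$$\sum_v\varrho W_{v,s}\ge m\,e^{-J(z\|s)-o(H)}\ge e^{\delta H/2}.$$

Each term is at most $n^{-1+o(1)}$. Therefore

$$\prod_v(1+\varrho W_{v,s})\ge\exp\bigl(\tfrac12e^{\delta H/2}\bigr).\tag{10}$$

**Step 3: Some impostor is missed.** To a good pair $(\omega,Y)$ with $\mathcal I\subseteq Q$, associate all pairs $(\omega',Y)$ in which $\omega'$ extends $\omega$ by impostors outside $Q$. Each added impostor multiplies the prior by at least $\varrho$. The total probability of this family is thus at least $\Pr(\omega,Y)$ times the product in (10). The families are disjoint, because $\omega$ is the restriction of $\omega'$ to $Q$. Hence

$$\Pr(\mathcal I\subseteq Q)\le\exp\bigl(-\tfrac12e^{\delta H/2}\bigr)+O(mn^{-1/10})=o(1/m).$$

**Step 4: Restore balance.** The numbers of impostors on the two sides are i.i.d. with mean $m/2$. Each is at most $m$ with probability at least $1/2$. By Cauchy–Schwarz, they are equal and at most $m$ with probability at least $1/(4(m+1))$. Conditioned on this event, $\Pr(\mathcal I\subseteq Q)$ is still $o(1)$. The conditioned law is a mixture of the laws in Lemma 10, which completes the proof. ∎

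*Proof of Corollary 4.* Suppose that the ratio of the optimal budget to $nH/\ell$ tends to $0$ or $\infty$ along some sequence $(n,m)$. Pass to a subsequence on which $\log m/H$ and $\log m/\ell$ converge. If the latter limit is zero, Theorem 3 gives a contradiction.

Otherwise $H\asymp\ell$. Recovery without the draft takes $O(n)$ queries, so the ratio is bounded above. If $k=o(n)$ queries sufficed, choose $m'\le m$ with $\lambda+k\ell/n\ll\log m'\ll\ell$. The same learner would repair $m'$ swaps, contradicting Theorem 3 with $\mu=1$. ∎

*Proof of Corollary 5.* Let $s=(\beta,\alpha)$. We have $1/c_0(t)=D_t(s\|g)$ and $1/c_1(t)=D_t(g\|s)$. Both are nonconstant affine functions of $t$, equal to $\frac12(\alpha-\beta)\log(\alpha/\beta)$ at $t=1/2$. This settles $\mu\in\{0,1\}$.

For $\mu=1/2$, use the minimax theorem and the identity

$$\min_x\,[\theta h(x,a)+(1-\theta)h(x,b)]=\theta a+(1-\theta)b-a^\theta b^{1-\theta}.$$

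They give

$$\frac1{2c_{1/2}(t)}=\min_z\max\{D_t(z\|g),D_t(z\|s)\}=\max_{\theta\in[0,1]}\bigl[t\psi(\theta)+(1-t)\psi(1-\theta)\bigr].$$

This equals $\max\psi$ at $t\in\{0,1\}$. The function $\psi$ is strictly concave, and $\psi'(1/2)=\alpha-\beta-\sqrt{\alpha\beta}\log(\alpha/\beta)>0$. So $\theta$ and $1-\theta$ cannot both maximize $\psi$, and the value is strictly smaller for $0<t<1$. ∎

## C Omitted proofs from Section 5

*Proof of Theorem 6, part 2.* Use the set $S$ of Model 2, and fix $c'<c$ and a small $\varepsilon$. With $\tau$, the prover sends a list of the edges between the sides. Let $\mathcal A$ be the set of vertices with more than $(\beta+\varepsilon)\ell/2$ listed edges.

The learner rejects if $|\mathcal A|>n/\ell^2$. Otherwise it runs the global test, audits $\mathcal A$, and queries each vertex independently with probability $c'/(w\ell)$. It rejects if the budget would be exceeded, if the global test or an audit fails, or if it sees an unlisted edge between the sides. Completeness follows from Lemmas 7 and 9.

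Suppose that the draft is wrong and passes the global test. Outside an event of probability $o(1)$, Lemma 9 gives an exposed impostor on each side. If either lies in $\mathcal A$, its audit fails. Otherwise each has at least $(y_*-\beta-2\varepsilon)\ell/2$ unlisted edges to the other side. The two sets of far endpoints lie on opposite sides, so they are disjoint. Each such endpoint is sampled and reports its edge independently with probability $c'/\ell$. The soundness error is thus at most

$$e^{-c'(y_*-\beta-2\varepsilon)}+o(1).$$

Take $c'$ close to $c$ and $\varepsilon$ small. ∎

*Proof of Theorem 6, part 1.*

**Step 1: The forgery.** Fix $y\in(y_*,\alpha)$. Draw a uniform $\tau$, an SBM graph $G'$ with labels $\tau$, and uniform vertices $v_\pm\in V_\pm$. Obtain $G$ from $G'$ by modifying these two vertices as follows. Keep each of their same-side edges independently with probability $\beta/\alpha$. Add each of their missing edges to the other side, except $v_+v_-$, independently with probability

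$$\pi=\frac{(y-\beta)\ell}{n(1-q)}.$$

This plants two impostors of type $(\beta,y)\in S^\circ$. By Lemma 10, a prover holding a true SBM instance $(\sigma,G)$ can sample $(\tau,G')$ so that the joint law is within $o(1)$ of this one. It then runs the honest prover on $(\tau,G')$.

**Step 2: The likelihood ratio.** Condition on $(\tau,G')$, assuming that $G'$ has maximum degree at most $C\ell$, and on both parties' coins. Together the parties form a deterministic algorithm with $k\le cn/(w\ell)$ queries. Let $P_0$ and $P_1$ be its transcript laws when the oracle answers from $G'$ and from $G$, respectively. Thus $P_0$ describes an honest execution.

Consider a transcript of positive $P_0$-probability. Modifying an unqueried vertex $v$ multiplies its probability by $K_vK_v'$, where $K_v$ accounts for the deletions and $K'_v$ for the additions. The latter is a product over missing edges $uv$ to the other side:

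$$K'_v=\prod_u(1-a_u\pi)\ge(1-o(1))\,e^{-(y-\beta)T_2}.$$

Since $T_++T_-\le c$, the argument for (8) gives

$$\frac{P_1}{P_0}\ge(1-o(1))\,e^{-c(y-\beta)}\prod_\pm\Bigl(\frac2n\sum_{v\in V_\pm\setminus Q}K_v\Bigr).\tag{11}$$

We show that both averages are at least $1-o(1)$ w.h.p. under $P_0$.

**Step 3: Deletions cannot be detected.** Follow $K_v$ over time. While $v$ is unqueried, $K_v$ is *updated* whenever a same-side $G'$-neighbor of $v$ is queried. Under $P_0$, that query returns $v$ with probability $w$. If $v$ is modified, the probability is $\rho w$, where $\rho$ is the conditional probability that the edge was kept. An update therefore multiplies $K_v$ by $\rho$ or by $(1-\rho w)/(1-w)$. Under $P_0$ and given the past, these multipliers have mean one and are independent over $v$. They are at most $1/(1-w)$.

Freeze the process once $v$ is queried or has been updated

$$R=\Bigl\lfloor\frac{\lambda}{2\log(1/(1-w))}\Bigr\rfloor$$

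times. The frozen processes $\widetilde K_v$ are uncorrelated martingales with mean one, bounded by $\sqrt\ell$. Their final average on each side is thus $1+o(1)$ w.h.p. Queried vertices contribute at most $2k\sqrt\ell/n=o(1)$ to it. It remains to bound the contribution of vertices whose number of updates $U_v$ reaches $R$.

Write $\Gamma'(u)$ for the neighborhood in $G'$. Call $u$ *heavy* if $\sum_{v\in\Gamma'(u)}\widetilde K_v>3C\ell$ at some time. The product

$$\prod_{v\in\Gamma'(u)}\bigl(1+\widetilde K_v/\sqrt\ell\bigr)$$

is a nonnegative martingale with initial value at most $e^{C\sqrt\ell}$. Since $1+x\ge2^x$ on $[0,1]$, it exceeds $e^{2C\sqrt\ell}$ when $u$ becomes heavy. By the maximal inequality, $u$ is heavy with probability at most $e^{-C\sqrt\ell}$.

Whether $v$ is updated at a step is determined before that step. The martingale property gives

$$\mathbb E_0\sum_v\widetilde K_vU_v=\mathbb E_0\sum_j\ \sum_{v\text{ updated at step }j}\widetilde K_v(j-1).$$

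A step at a vertex that is not heavy contributes at most $3C\ell$. All steps at one heavy vertex together contribute at most $C\ell\cdot R\sqrt\ell$. So the expectation is at most

$$3Ck\ell+ne^{-C\sqrt\ell}\,C\ell^{3/2}R=O(n).$$

Vertices with $U_v=R$ therefore contribute $O(1/R)=o(1)$ to the averages, in expectation. All other unqueried vertices have $\widetilde K_v=K_v$, which proves the claim.

**Step 4: Conclusion.** By (11),

$$P_1(\text{accept})\ge e^{-c(y-\beta)}P_0(\text{accept})-o(1).$$

Average over the conditioning and use completeness. The soundness error is at least $e^{-c(y-\beta)}-o(1)$. Letting $y\downarrow y_*$ finishes the proof. ∎
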